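# Sharp Thresholds for Structural Representation Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

When the same units are measured in two environments, a basic question is which features have changed their loadings on a shared latent representation. The main theorem of the SMART framework gives sufficient conditions for recovering this set. We determine how much signal recovery requires, including the leading constant. For exponential family data with $n$ units, $p$ features and $s$ changes, a polynomial-time selector succeeds once every changed feature carries information above $(\sqrt{2\log p}+\sqrt{2\log s})^2$. No selector succeeds below this level, even if the representation is known. The guarantee places no restriction on $s$, requires only mean-square consistency of the first stage, and allows weak factors. For Gaussian data, we also find the threshold when the representation cannot be estimated consistently. Across the spectral phase transition it jumps to $2\sqrt{(1-\kappa)n\log p}$, where $\kappa<1$ measures factor strength. Thus even factors that are invisible to principal components lower the signal needed for attribution.

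## 1 Introduction

Latent factor models describe many features through a few shared coordinates. When the environment changes, the features whose loadings move identify the mechanisms that were affected. This set is well defined although the latent coordinates are identified only up to rotation.

SMART (Anonymous, n.d.) estimates the set by denoising each environment and then penalizing the rows of the loading difference. Its main result, Theorem 3.6, proves selection consistency for penalties satisfying

$$\max\Big\{n\rho_n,\ \frac{\sqrt n\,err}{\sigma_B},\ \frac{ns}{\sigma_B^2}\Big\}\ll\lambda\ll\min\Big\{n\beta_{\min},\ \frac{n\vee p}{s}\Big\}.\tag{1}$$

Here $err$ and $\rho_n$ are Frobenius and columnwise errors of the first stage, $\sigma_B$ is the factor strength, and $\beta_{\min}$ is the smallest shift. The theorem does not say which of these restrictions are necessary.

In this paper, we replace (1) by sharp thresholds. We work in the generalized factor model, the setting in which SMART verifies its first-stage assumptions, with $err\asymp\sqrt{n\vee p}$.

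| | SMART, Theorem 3.6 and Corollary 3.7 | This paper |
|---|---|---|
| Smallest shift | $\gg\log^2(np)/\sqrt{n\wedge p}$ for strong factors | order $\sqrt{\log p/n}$, with exact constant |
| Number of changes | $s\ll\sigma_B^2$, and $s\ll\sqrt p$ if $n\gtrsim p$ | unrestricted |
| Factor strength | $\sigma_B^2\gg1+p/n$ | $\sigma_B^2\gg1+\sqrt{p/n}$ |
| Weaker factors | not covered | exact Gaussian thresholds |
| Estimator | nonconvex global minimizer | polynomial time |
| Lower bound | none | matching |

Theorems 3.2 and 3.3 treat exponential families. Theorem 3.5 gives the Gaussian thresholds on both sides of the spectral transition, at every aspect ratio with $\log p=o(n)$.

## 2 Related Work

**Sharp Variable Selection.** The constant $(\sqrt{2\log p}+\sqrt{2\log s})^2$ is known from Gaussian regression and sequence models (Genovese et al., 2012; Butucea et al., 2018). The order $\sqrt{n\log p}$ is known from selecting unstructured groups (Butucea et al., 2023). These correspond to knowing the representation and to ignoring it, and we determine what happens in between. The cost of learning an unknown direction has been studied for clustering (Ndaoud, 2022). Yan & Levin (2025) study node-sparse differences between networks.

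**Weak and Generalized Factors.** Fan et al. (2024) test for a break in one loading row under weak linear factors. For exponential families, Chen & Li (2024) give entrywise bounds. Huang & Gu (2026) obtain efficient rowwise expansions for a computable estimator and allow missing data. They assume incoherence and require $\sigma_B^2$ to exceed $1+p/n$ by a polylogarithmic factor. Our selector needs no rowwise expansion. The scale $1+\sqrt{p/n}$ is known from linear subspace estimation (Cai & Zhang, 2018). We reach it under a nonlinear link by combining a likelihood fit (Chen et al., 2020) with diagonal deletion (Florescu & Perkins, 2016).

**Symmetry and Spiked Matrices.** Our calibration is the sign-symmetry argument of Eaton & Efron (1970). Learning a test projection from held-out entries appears in MacDonald et al. (2024). The spectral transition and the overlap formula are due to Baik et al. (2005) and Benaych-Georges & Nadakuditi (2012); see Feldman (2023) for extreme aspect ratios. We rederive the version we need. Below the transition, Onatski et al. (2013) showed that bulk eigenvalues help to detect a spike. We use the bulk eigenvectors to locate changes in a second matrix. Our converse there rests on information percolation (Abbe & Boix-Adserà, 2020; Polyanskiy & Wu, 2020).

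## 3 Methodology

We observe $X^{(1)},X^{(2)}\in\mathbb R^{n\times p}$. The entries are independent, and $x_{ij}^{(k)}$ has density $\exp\{xm-\psi(m)\}$ with respect to a fixed nondegenerate measure, at $m=m_{ij}^{(k)}=f_i^\top b_j^{(k)}$. A known dispersion is absorbed by rescaling. The rows $f_i$ and $b_j^{(k)}$ form matrices $F$ and $B^{(k)}$ with $r$ columns. Put

$$\Delta B=B^{(2)}-B^{(1)},\qquad \bar B=\tfrac12(B^{(1)}+B^{(2)}),\qquad \mathcal S^*=\{j:\Delta b_j\ne0\}.$$

Throughout, $r$ is fixed and known, $p\to\infty$, $\log p=o(n)$, and $1\le|\mathcal S^*|\le s\le p$. The norm $\|\cdot\|$ is Euclidean or spectral, and "w.h.p." means with probability tending to one.

*Condition* (C1). $F^\top F=n\mathbf I$, and $\|f_i\|,\|b_j^{(k)}\|\le C$ for a known constant $C$. The interval $[-C^2,C^2]$ lies in the interior of the natural parameter space.

*Condition* (C2). $\sigma_1(B^{(1)})\asymp\sigma_r(B^{(1)})\asymp\sigma_B$.

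These are the structural conditions of SMART, with no strength requirement on $B^{(2)}$. On $[-C^2,C^2]$ we have $0<w_-\le\psi''\le w_+$ for some constants $w_\pm$. Define the information in feature $j$ by

$$I_j=\frac12\sum_{i}\big(m_{ij}^{(2)}-m_{ij}^{(1)}\big)\big\{\psi'(m_{ij}^{(2)})-\psi'(m_{ij}^{(1)})\big\}\asymp n\|\Delta b_j\|^2 .$$

Set $I_{\min}=\min_{j\in\mathcal S^*}I_j$ and $L_{p,s}=(\sqrt{2\log p}+\sqrt{2\log s})^2$.

### 3.1 Stage I: Recovering the Representation

Split the features into two halves by independent fair coins. Apply the following steps to each half of $X^{(1)}$ separately.

**Step 1: Screen.** Let $g(x)=(\arctan x-\mathbb E_0\arctan x)/\mathrm{Cov}_0(\arctan x,x)$, with moments taken at $m=0$. Let $g_j$ be column $j$ transformed entrywise by $g$. With $\eta=(\log p/n)^{1/4}$, set
$$J=\{j:\max_{l\ne j}|g_j^\top g_l|>n\eta\}.$$

**Step 2: Fit the screened columns.** Continue $\psi$ outside $[-C^2,C^2]$ by its second-order Taylor polynomials at the endpoints. Let $\mathcal Q(M)=\sum_i\sum_{j\in J}\{\psi(m_{ij})-x^{(1)}_{ij}m_{ij}\}$. Find $\tilde M$ of rank at most $r'=\lceil32(w_+/w_-)^2r\rceil$ with
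$$\mathcal Q(\tilde M)\le\min_{\mathrm{rank}(M)\le r}\mathcal Q(M)+1.$$
Since $\mathcal Q$ is $w_-$-strongly convex and $w_+$-smooth, rank-$r'$ projected gradient descent does this in a number of iterations logarithmic in the initial gap (Jain et al., 2014).

**Step 3: Combine.** Let $\mathrm{off}(\cdot)$ set the diagonal of a matrix to zero, and form
$$\hat\Gamma=\tilde M\tilde M^\top+\mathrm{off}\Big(\sum_{j\notin J}g_jg_j^\top\Big).$$
Return $\hat F$, equal to $\sqrt n$ times its leading $r$ eigenvectors.

### 3.2 Stage II: Self-Normalized Attribution

Let $d_{ij}=(x_{ij}^{(2)}-x_{ij}^{(1)})/\sqrt2$, and let $\tilde d_{ij}$ be $d_{ij}$ clipped to $[-A,A]$, where $A=(n/\log p)^{1/8}$. For feature $j$, take $\hat F$ from the half that does not contain $j$, and project its rows onto the ball of radius $C$. With $0/0=0$, define

$$T_j=\sup_{v\in\mathrm{col}(\hat F)}\frac{\sum_iv_i\tilde d_{ij}}{(\sum_iv_i^2\tilde d_{ij}^2)^{1/2}},\qquad \hat{\mathcal S}=\big\{j:T_j>\sqrt r+\sqrt{2\log(p\log p)}\big\}.\tag{2}$$

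Each $T_j$ is computed by one least squares fit with $r$ covariates. Neither stage uses $s$, $\sigma_B$ or $I_{\min}$.

### 3.3 Theoretical Property of Stage I

Any other first stage may be run on the halves, provided it has the following property.

*Condition* (C3). For each half, $\min_O n^{-1/2}\|\hat FO-F\|_F=o_p(1)$, where $O$ ranges over orthogonal matrices.

**Proposition 3.1.** *Under (C1) and (C2), if $\sigma_B^2\gg1+\sqrt{p/n}$, the estimator of Section 3.1 satisfies (C3).*

### 3.4 Sharp Support Selection

**Theorem 3.2.** *For every first stage, the selector (2) satisfies $\mathbb P(\hat{\mathcal S}\not\subseteq\mathcal S^*)\le1/\log p$. If (C1) and (C3) hold and*
$$I_{\min}\ge(1+\epsilon)L_{p,s}$$
*for a fixed $\epsilon>0$, then $\mathbb P(\hat{\mathcal S}=\mathcal S^*)\to1$.*

In particular, $\beta_{\min}^2\ge17\log p/(w_-n)$ suffices for every $s$. The convergence rate of Stage I plays no role. The reason is that an unchanged feature has symmetric paired differences however inaccurate $\hat F$ is.

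For parameter classes $\Theta(I)$ constrained by $I_{\min}\ge I$, let
$$\mathcal R(I)=\inf_{\tilde{\mathcal S}}\sup_{\Theta(I)}\mathbb P(\tilde{\mathcal S}\ne\mathcal S^*),$$
where the infimum is over all selectors. Call $I^*$ a *sharp threshold* if $\mathcal R((1+\epsilon)I^*)\to0$ and $\mathcal R((1-\epsilon)I^*)\to1$ for every fixed $\epsilon\in(0,1)$.

**Theorem 3.3.** *Fix known matrices $F$ and $\bar B$, with $F$ as in (C1) and $\max_j\|\bar b_j\|\le C/2$. Let $\Theta(I)$ contain all $\Delta B$ for which (C1) holds, $1\le|\mathcal S^*|\le s$ and $I_{\min}\ge I$. Then $L_{p,s}$ is a sharp threshold.*

The hard instances also satisfy (C2) whenever $\bar B$ does, $\sigma_B\to\infty$ and $s\lesssim n\sigma_B^2$. This includes the whole sparsity range of (1), and every $s$ when the factors are strong.

*Remark* 3.4. SMART's Theorem 3.6 assumes bounds on first-stage estimates $\tilde M^{(k)}$ in place of a sampling law. Its sparsity restrictions can be removed in that abstract setting too. Take $\hat F$ from the rank-$r$ SVD of $\tilde M^{(1)}$. By Wedin's theorem its normalized error is $O_p(\delta)$, where $\delta=err/(\sqrt n\sigma_B)$. SMART's Lemmas C.3 and C.4 then give, uniformly in $j$,
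$$n^{-1}\|\hat F^\top(\tilde m_j^{(2)}-\tilde m_j^{(1)})\|=(1+O_p(\delta))\|\Delta b_j\|+O_p(\rho_n+\delta).$$
Thresholding at $\lambda/n$ is therefore consistent under (1) with both terms involving $s$ deleted.

### 3.5 The Threshold under Weak Factors

Now let the data be Gaussian with unit variance, so that $I_j=n\|\Delta b_j\|^2/2$. Fix $C_0>1$. Let $\Theta(I)$ contain all parameters with

$$F^\top F=n\mathbf I,\qquad\sigma\le\sigma_r(\bar B)\le\sigma_1(\bar B)\le C_0\sigma,\qquad1\le|\mathcal S^*|\le s,\qquad I_{\min}\ge I .$$

Here $\sigma>0$ is any sequence, and row norms are unrestricted. Define
$$\kappa=\frac{4n\sigma^4}{p},\qquad\varrho=\frac{1-1/\kappa}{1+1/(2\sigma^2)} .$$

**Theorem 3.5.**

*(a) Suppose $\liminf\kappa>1$, and either $s\le n$ or $\varrho\to1$. Then a sharp threshold is*
$$I^*=L_{p,s}/\varrho.$$
*The upper bound holds for every $s$.*

*(b) Suppose $\limsup\kappa<1$. Then, for every $s$, a sharp threshold is*
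$$I^*=2\sqrt{(1-\kappa)\,n\log p}.$$

*For each fixed $\epsilon$, both upper bounds are attained in polynomial time.*

For example, when $n=p$, the required information drops from order $\sqrt{n\log n}$ to order $\log n$ as $\sigma^2$ crosses $1/2$.

The theorem also shows that, for $s\le n$, the threshold in this class equals the oracle value $L_{p,s}$ exactly when $\sigma^2\gg1+\sqrt{p/n}$. This is the scale in Proposition 3.1. To exclude the case $\kappa\to1$, apply (a) to the subclass with $(\sigma,C_0)$ replaced by $(\sqrt{C_0}\,\sigma,\sqrt{C_0})$.

The selectors use $Y=(X^{(1)}+X^{(2)})/\sqrt2$ and the unclipped differences $d_j=(d_{ij})_{i\le n}$. In (a), let $\hat P$ project onto the leading $r$ left singular vectors of $Y$. Select $j$ if $\|\hat Pd_j\|$ exceeds the threshold in (2).

In (b), put $\alpha=\sqrt{n/p}$ and $\Xi(M)=\{M-(n+p)\mathbf I\}/\sqrt{np}$. Define Chebyshev polynomials by $q_{-1}=0$, $q_0=1$ and $q_{k+1}(\xi)=\xi q_k(\xi)-q_{k-1}(\xi)$. Let $\pi_k=q_k+\alpha q_{k-1}$. For a large constant $k_0$, set

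$$H_0=\sum_{k=0}^{k_0}\kappa^{k/2}\pi_k\big(\Xi(YY^\top)\big),\qquad H=H_0/\|H_0\|_F .$$

With $\lambda=(2+\epsilon/2)\sqrt{\log p}$, select $j$ if

$$d_j^\top Hd_j-\mathrm{tr}H>\lambda\qquad\text{or}\qquad d_l^\top Hd_j>\lambda\|Hd_l\|\ \text{ for some }l\ne j.\tag{3}$$

The first test finds isolated changes. The second finds changes that resemble other changes, which is why the threshold does not grow with $s$.

## 4 Extensions: Multi-Environment Scenario

Given $K$ environments, let $\mathcal A^*=\{(k,j):b_j^{(k)}\ne b_j^{(k-1)}\}$ be nonempty, and put $p_K=(K-1)p$. Run Stage I on $X^{(1)}$. Apply Stage II to every adjacent pair with $p_K$ in place of $p$, and call the resulting set $\hat{\mathcal A}$.

**Corollary 4.1.** *Assume (C1) in every environment, (C3), and $\log p_K=o(n)$. If each pair in $\mathcal A^*$ has information at least $(1+\epsilon)L_{p_K,|\mathcal A^*|}$, then $\mathbb P(\hat{\mathcal A}=\mathcal A^*)\to1$.*

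Unlike SMART's Theorem 4.2, this allows $K$ to grow.

## 5 Conclusion

We determined the signal needed for exact structural attribution. For exponential families, any consistent estimate of the representation attains the oracle threshold. For Gaussian data, the cost of an inconsistent representation is explicit on both sides of the spectral transition.

Three cases remain open: the critical window $\kappa\to1$, the exact constant in Theorem 3.5(a) when $s>n$ and $\varrho\not\to1$, and a non-Gaussian version of that theorem. Our results also assume complete observations, and selector (3) uses the class parameter $\kappa$.

# A Proof of Theoretical Guarantees

Upper bounds are proved along arbitrary parameter sequences, so they are uniform over the stated classes. We pass to subsequences when convenient.

## A.1 The Two Stages

**Proof of Proposition 3.1:** Write $b_j=b_j^{(1)}$. For the splitting coins $\iota_j\in\{0,1\}$,
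$$\mathbb E\Big\|\sum_j(\iota_j-\tfrac12)b_jb_j^\top\Big\|_F^2=\tfrac14\sum_j\|b_j\|^4\lesssim\sigma_B^2=o(\sigma_B^4).$$
So both halves satisfy (C2) w.h.p. Condition on such a split and restrict all indices to one half. Let $M=FB^\top$ have columns $m_j$. Since $\sigma_r^2(M)\asymp n\sigma_B^2$, by the Davis–Kahan theorem it suffices to show $\|\hat\Gamma-MM^\top\|=o_p(n\sigma_B^2)$.

*Step 1 (screening).* Let $\gamma(m)=\mathbb E_mg(x)$. Then $\gamma(0)=0$, $\gamma'(0)=1$ and $\gamma'(m)=\mathrm{Cov}_m(g(x),x)>0$. Hence, on $[-C^2,C^2]$, the function $\gamma$ is $c_2$-Lipschitz, $|\gamma(m)|\ge c_1|m|$, and $|\gamma(m)-m|\le c_2m^2$, for some constants $c_1,c_2>0$.

Write $g_j=\gamma_j+N_j$ with $\gamma_j=\mathbb Eg_j$. Since $g$ is bounded and $n\eta^2\gg\log p$, Hoeffding's inequality gives, w.h.p.,
$$\max_{j\ne l}|g_j^\top g_l-\gamma_j^\top\gamma_l|\le n\eta/2.$$
Work on this event. If $j\in J$, then $n\eta/2\le c_2^2Cn\|b_j\|$. Thus $J$ is contained in the deterministic set $J_+=\{j:\|b_j\|\ge\eta/(2c_2^2C)\}$, and $|J_+|\lesssim\sigma_B^2/\eta^2=o(n\sigma_B^2)$.

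For distinct $j,l\notin J$,
$$c_2^2\|b_j-b_l\|^2\ge n^{-1}\|\gamma_j-\gamma_l\|^2\ge c_1^2(\|b_j\|^2+\|b_l\|^2)-3\eta .$$
So any two unscreened loadings with squared norm at least $3\eta/c_1^2$ are separated by a fixed fraction of their norms. By a volume bound in $\mathbb R^r$, each dyadic shell contains $O(1)$ of them. Summing over shells,
$$\sum_{j\notin J}\|\gamma_j-m_j\|^2\lesssim n\sum_{j\notin J}\|b_j\|^4\lesssim n(1+\eta\sigma_B^2)=o(n\sigma_B^2).\tag{4}$$

*Step 2 (screened columns).* Put $E=X^{(1)}-\mathbb EX^{(1)}$ and $D=\tilde M-M_J$. Strong convexity gives
$$\tfrac12w_-\|D\|_F^2\le\langle E_J,D\rangle+1\le\sqrt{r+r'}\,\|E_{J_+}\|\,\|D\|_F+1 .$$
An $n\times m$ matrix with independent centered entries and bounded fourth moments has expected norm $O(\sqrt n+\sqrt m)$ (Latała, 2005). Hence $\|E_{J_+}\|$ and $\|N_{J_+}\|$ are $o_p(\sqrt n\sigma_B)$. It follows that $\|\tilde M\tilde M^\top-M_JM_J^\top\|=o_p(n\sigma_B^2)$.

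*Step 3 (remaining columns).* The map $\mathrm{off}$ at most doubles the spectral norm, and the diagonal of $\sum_{j\notin J}m_jm_j^\top$ is $O(\sigma_B^2)$. In view of (4), it remains to bound
$$\mathrm{off}\sum_{j\notin J}(\gamma_jN_j^\top+N_j\gamma_j^\top+N_jN_j^\top).$$
The indices in $J_+\setminus J$ contribute $O(\sqrt n\sigma_B\|N_{J_+}\|+\|N_{J_+}\|^2)=o_p(n\sigma_B^2)$.

For the deterministic set $J_+^c$, we have $\mathbb E\|\sum_{j\notin J_+}\gamma_jN_j^\top\|_F^2\lesssim n^2\sigma_B^2$. For a fixed unit vector $v$, the variables $v^\top\mathrm{off}(N_jN_j^\top)v$ are independent, centered and uniformly subexponential. Bernstein's inequality on a $1/4$-net therefore gives
$$\Big\|\mathrm{off}\sum_{j\notin J_+}N_jN_j^\top\Big\|=O_p(n+\sqrt{np}).$$
Both contributions are $o_p(n\sigma_B^2)$. $\square$

**Proof of Theorem 3.2:** Condition on the split and on the $\hat F$ used for feature $j$. They are independent of column $j$ in both environments.

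*Step 1 (unchanged features).* Given their absolute values, the $\tilde d_{ij}$ have independent uniform signs $\varepsilon_i$, where zeros receive auxiliary signs. Then $T_j=\|\Pi\varepsilon\|$ for a fixed projection $\Pi$ of rank at most $r$. For a standard Gaussian vector $G$ and $0<t<1/2$,
$$\mathbb Ee^{tT_j^2}=\mathbb Ee^{\sqrt{2t}\,G^\top\Pi\varepsilon}\le\mathbb Ee^{t\|\Pi G\|^2}\le(1-2t)^{-r/2}.$$
The chi-square Chernoff bound gives $\mathbb P(T_j>\sqrt r+\sqrt{2x})\le e^{-x}$. A union bound proves the first claim.

*Step 2 (changed features).* Projecting rows does not increase the error in (C3). We may therefore restrict to the event $\|\hat FO-F\|_F\le\delta_n\sqrt n$, for a deterministic $\delta_n\to0$. There are only two such events, one for each half.

Let $\beta=\|\Delta b_j\|$, $h=F\Delta b_j/\beta$ and $v=\hat FO\Delta b_j/\beta$. Then $|h_i|,|v_i|\le C$, $\|h\|^2=n$ and $\|v-h\|\le\delta_n\sqrt n$. Let $w_i$ be the average of $\psi''$ between $m_{ij}^{(1)}$ and $m_{ij}^{(2)}$, and put $W=\sum_iw_ih_i^2\asymp n$. Then
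$$I_j=\beta^2W/2,\qquad\mathbb Ed_{ij}=w_i\beta h_i/\sqrt2,\qquad\mathbb E\tilde d_{ij}^2\le\mathbb Ed_{ij}^2=w_i+O(\beta).$$

The mean of $d_{ij}-\tilde d_{ij}$ vanishes when the two natural parameters agree. Its derivative in the second parameter is $\mathrm{Cov}(d_{ij}-\tilde d_{ij},x_{ij}^{(2)})$. This is uniformly $o(1)$, because $A\to\infty$ and fourth moments are bounded. Thus $\mathbb E\tilde d_{ij}=(w_i+o(1))\beta h_i/\sqrt2$. Uniformly in $j$, we obtain
$$\mathbb E\sum_iv_i\tilde d_{ij}=(1+o(1))\sqrt{I_jW},\qquad\mathbb E\sum_iv_i^2\tilde d_{ij}^2\le\bar W:=(1+c\delta_n+c\beta)W$$
for a constant $c$.

Put $x=\sqrt{2\log s}+(\sqrt{1+\epsilon}-1)\sqrt{\log p}$, so that $Ax=o(\sqrt n)$. By Bernstein's inequality, the first sum falls $x\sqrt{\bar W}$ below its mean with probability at most $e^{-(1-o(1))x^2/2}=o(1/s)$. By Hoeffding's inequality, the second exceeds $\bar W+C^2A^2\sqrt{n\log p}=(1+o(1))\bar W$ with probability at most $p^{-2}$. So w.h.p. every changed feature satisfies
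$$T_j\ge(1-o(1))\sqrt{I_j/(1+c\beta)}-x .$$
If $\beta\le(\log p/n)^{1/4}$, the signal assumption puts this above the threshold in (2). Otherwise $I_j\gtrsim\sqrt{n\log p}\gg\log p$ and $\beta\le2C$, which gives the same conclusion. $\square$

**Proof of Corollary 4.1:** The preceding proof combines columns only through union bounds. It applies unchanged to the $p_K$ pairs $(k,j)$. $\square$

## A.2 The Oracle Lower Bound

**Lemma A.1.** *Let $P_S$, $S\subseteq\{1,\dots,p\}$, and $Q$ be mutually absolutely continuous laws. Draw $S$ uniformly among the $k$-subsets and the data from $P_S$. For every selector and every $\tau>0$,*
$$\mathbb P(\tilde{\mathcal S}=S)\le\mathbb P\Big(\max_{l\notin S}\frac{dP_{S\cup\{l\}}}{dP_S}<\tau\Big)+\frac p{k\tau}.\tag{5}$$
*If $k=1$, then also*
$$\mathbb P(\tilde{\mathcal S}=S)\le\max_lP_{\{l\}}\Big(\frac{dP_{\{l\}}}{dQ}>\tau\Big)+\frac\tau p.\tag{6}$$

**Proof of Lemma A.1:** The probability of success with the maximum in (5) at least $\tau$ is at most
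$$\tau^{-1}\binom pk^{-1}\sum_S\sum_{l\notin S}P_{S\cup\{l\}}(\tilde{\mathcal S}=S).$$
Each $(k+1)$-set contributes at most one to the double sum, and $\binom p{k+1}/\binom pk\le p/k$. This proves (5). For (6), change measure where the ratio is at most $\tau$, and use $\sum_lQ(\tilde{\mathcal S}=\{l\})\le1$. $\square$

We use the following *calibration* twice. Suppose $b>0$ satisfies $b^2=(1-\epsilon+o(1))L_{p,s}$, and that $\log s/\log p\to\vartheta$. Then $b=(y+o(1))\sqrt{2\log p}$ with $y=\sqrt{1-\epsilon}\,(1+\sqrt\vartheta)$.

- If $\vartheta=0$, take $k=1$ and $\zeta\in(y^2,1)$, and use (6).
- If $\vartheta>0$, take $k=\lceil s/\log^2p\rceil$ and use (5). Decreasing $\epsilon$ shrinks the parameter class, so we may assume $y>1$. Then $2y-y^2>1-\vartheta$. Choose $x\in(0,1)$ and $\zeta$ with $1-\vartheta<\zeta<2xy-y^2$.

With $\tau=p^\zeta$, the last term of the chosen inequality tends to zero.

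**Proof of Theorem 3.3:** The upper bound is Theorem 3.2 with $\hat F=F$.

For the lower bound, let $b^2=(1-\epsilon)L_{p,s}$. Give each feature $l$ a candidate shift in a fixed direction, scaled so that $I_l=b^2$. Its norm is $O(\sqrt{\log p/n})=o(1)$, so (C1) holds. Let $P_S$ apply the shifts indexed by $S$, and let $Q=P_\emptyset$.

The ratio $\mathcal L_l=dP_{S\cup\{l\}}/dP_S$ depends only on column $l$. Write $\bar m_i=f_i^\top\bar b_l$ and $\delta_i=f_i^\top\Delta b_l$. For each fixed real $t$, Taylor expansion gives, uniformly in $l$,
$$\begin{aligned}\log\mathbb E_Q\mathcal L_l^t&=\sum_i\sum_\pm\Big[\psi(\bar m_i\pm t\delta_i/2)-\psi(\bar m_i)-t\{\psi(\bar m_i\pm\delta_i/2)-\psi(\bar m_i)\}\Big]\\&=\tfrac12t(t-1)b^2+o(b^2).\end{aligned}$$

If $\vartheta=0$, Markov's inequality with $t$ slightly above one gives $\max_lP_{\{l\}}(\mathcal L_l>p^\zeta)\to0$.

If $\vartheta>0$, the Gärtner–Ellis theorem, applied along the least favorable sequence of indices $l$, gives
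$$Q(\mathcal L_l\ge p^\zeta)\ge p^{-(\zeta+y^2)^2/(4y^2)-o(1)}\ge p^{-x^2}.$$
There are $(1-o(1))p$ independent unchanged columns, so one of them reaches $p^\zeta$ w.h.p. Lemma A.1 completes both cases. $\square$

## A.3 Spectral Preliminaries

In the Gaussian model,
$$Y=UV^\top+Z,\qquad d_j=\theta_j+e_j,$$
where $U=F/\sqrt n$, $V=\sqrt{2n}\,\bar B$, $\theta_j\in\mathrm{col}(U)$ and $\|\theta_j\|^2=I_j$. All entries of $Z$ and of the $e_j$ are independent standard normals. With $\Lambda=2n\sigma^2$, we have $\Lambda\mathbf I\preceq V^\top V\preceq C_0^2\Lambda\mathbf I$ and $\kappa=\Lambda^2/(np)$. Define
$$z(t)=\frac{(t+n)(t+p)}t,\qquad\varrho(t)=\frac{t^2-np}{t^2+nt},\qquad f_t(\xi)=\frac1{1-\xi\sqrt{np}/t+np/t^2}.$$
The function $\varrho(\cdot)$ is increasing for $t>\sqrt{np}$, and $\varrho(\Lambda)=\varrho$.

The $q_k$ are orthonormal for the semicircle law $\mathrm{sc}$ on $[-2,2]$, and $f_t=\sum_kq_k(\sqrt{np}/t)^k$ there. Hence, for $|t|,|t'|>\sqrt{np}$,
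$$\int f_t\,d\mathrm{sc}=1,\qquad\int f_tf_{t'}\,d\mathrm{sc}=\frac{tt'}{tt'-np}.\tag{7}$$

Let $Z_0=U_\perp^\top Z$. Write $Y^\top U=\Phi R$, where $\Phi^\top\Phi=\mathbf I$ and $R$ is symmetric positive definite. The pair $(\Phi,R)$ is independent of $Z_0$, and
$$R^2=p\mathbf I+V^\top V+O_p(\sqrt p+\sqrt\Lambda).\tag{8}$$
Define $\mathcal N(f)=n^{-1}\Phi^\top Z_0^\top f(\Xi(Z_0Z_0^\top))Z_0\Phi$. In the basis $(U,U_\perp)$, the Schur complement of the second block of $z(t)\mathbf I-YY^\top$ is
$$\Sigma(t)=z(t)\mathbf I-R^2-\tfrac nt\,R\,\mathcal N(f_t)\,R .$$

**Lemma A.2.** *Fix $\delta>0$. Uniformly over complex $t,t'$ of modulus at least $(1+\delta)\sqrt{np}$,*
$$\mathcal N(f_t)=\mathbf I+o_p(1),\qquad\mathcal N(f_tf_{t'})=\frac{tt'}{tt'-np}\,\mathbf I+o_p(1).$$
*Uniformly over those $t$ that also satisfy $|t|\gtrsim\Lambda$ and $|t+n|\gtrsim|t|+n$,*
$$\Sigma(t)=(t+n)\{\mathbf I-V^\top V/t+o_p(1)\}.\tag{9}$$

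**Proof of Lemma A.2:** Put $N=n-r$. With probability at least $1-2e^{-x^2/2}$, the nonzero singular values of $Z_0$ lie between $|\sqrt N-\sqrt p|-x$ and $\sqrt N+\sqrt p+x$ (Davidson & Szarek, 2001). Taking $1\ll x\ll\sqrt{n\wedge p}$, we see that $\mathcal N$ is w.h.p. a positive matrix-valued measure on $[-2-o(1),2+o(1)]$.

Fix a unit $c\in\mathbb R^r$, and bidiagonalize $Z_0$ starting from $\Phi c$. The diagonal entries are $\chi_N,\chi_{N-1},\dots$ and the superdiagonal entries are $\chi_{p-1},\chi_{p-2},\dots$, all independent (Dumitriu & Edelman, 2002). In this basis $\Xi(Z_0Z_0^\top)$ is tridiagonal. Each fixed diagonal entry tends to zero in probability, and each fixed off-diagonal entry tends to one. Therefore
$$c^\top\mathcal N(\xi^k)c=\frac{\chi_N^2}n\,(\Xi^k)_{11}\to\int\xi^k\,d\mathrm{sc}$$
in probability. By polarization and polynomial approximation, $\mathcal N(f)-\mathbf I\int f\,d\mathrm{sc}=o_p(1)$ uniformly over any family that is bounded and equicontinuous on a neighborhood of $[-2,2]$. With (7), this gives the first claim.

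Replacing $\mathcal N(f_t)$ by $\mathbf I$ turns $\Sigma(t)/(t+n)$ into $\mathbf I-(R^2-p\mathbf I)/t$. The error is $o_p(1)$ times $n\|R\|^2/(|t||t+n|)$, and this ratio is $O_p(1)$. Now use (8). $\square$

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $YY^\top$, with eigenvectors $\hat u_1,\dots,\hat u_n$.

**Lemma A.3.** *If $\liminf\kappa>1$, then $U^\top\hat PU\succeq(1-o_p(1))\varrho\mathbf I$. If also $r=1$ and $\|V\|^2=(1+o(1))\Lambda$, then $U^\top\hat PU=(1+o_p(1))\varrho$, $\mu_1=z((1+o_p(1))\Lambda)$, and $\mu_1-\mu_2\gtrsim\Lambda$ w.h.p.*

**Proof of Lemma A.3:** Let $t_0=(1-\delta)\Lambda$, with $\delta>0$ small and fixed. W.h.p., $z(t_0)>\|Z_0\|^2$, and $\Sigma(t_0)\prec0$ by (9). Hence $\mu_a=z(t_a)$ with $t_a>t_0$ for all $a\le r$.

Put $x_a=U^\top\hat u_a$. The eigenvector equations are
$$\Sigma(t_a)x_a=0,\qquad U_\perp^\top\hat u_a=(z(t_a)\mathbf I-Z_0Z_0^\top)^{-1}Z_0\Phi Rx_a.$$
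By (8) and (9), $R^2x_a=(p+t_a)x_a+o_p(t_a)\|x_a\|$. Orthonormality and Lemma A.2 give
$$\begin{aligned}\delta_{ab}&=x_a^\top x_b+\frac n{t_at_b}x_a^\top R\,\mathcal N(f_{t_a}f_{t_b})Rx_b\\&=\Big\{1+\frac{n(p+t_b)}{t_at_b-np}\Big\}\big\{x_a^\top x_b+o_p(\|x_a\|\|x_b\|)\big\}.\end{aligned}$$
Thus $\|x_a\|^2=(1+o_p(1))\varrho(t_a)$, and the directions of the $x_a$ are asymptotically orthogonal. Since $U^\top\hat PU=\sum_ax_ax_a^\top$ and $\delta$ is arbitrary, the first claim follows.

In the rank-one case, (9) forces $t_1=(1+o_p(1))\Lambda$. Interlacing gives $\mu_2\le\|Z_0\|^2\le n+p+(2+o_p(1))\sqrt{np}$. Hence $\mu_1-\mu_2\ge(t_1-\sqrt{np})^2/t_1-o_p(\Lambda)\gtrsim\Lambda$. $\square$

Both Gaussian lower bounds reduce to $r=1$. Take the block diagonal matrices $U=\mathrm{diag}(\mathbf I_{r-1},u)$ and $V=\mathrm{diag}(\sqrt\Lambda\,\mathbf I_{r-1},v)$, and place all shifts in the last block. The other entries are ancillary. Removing $r-1$ rows and columns changes the thresholds by a factor $1+o(1)$.

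We also use a scalar bound. If a uniform sign $\varepsilon$ is observed as $\sqrt\gamma\,\varepsilon+G$ with $G\sim N(0,1)$, then
$$\mathbb E\big(\mathbb E[\varepsilon\mid\text{observation}]\big)^2=\mathbb E\tanh(\gamma+\sqrt\gamma\,G)\le\gamma,\tag{10}$$
because $\tanh$ is odd and 1-Lipschitz.

## A.4 Above the Spectral Transition

**Proof of Theorem 3.5(a):**

*Step 1 (upper bound).* The projection $\hat P$ is independent of the $e_j$, so the chi-square bound excludes false selections w.h.p. For $j\in\mathcal S^*$ we have $\|\hat Pd_j\|\ge\|\hat P\theta_j\|+G_j$, where $G_j$ is standard normal given $Y$. Lemma A.3 gives $\|\hat P\theta_j\|^2\ge(1+\epsilon-o_p(1))L_{p,s}$ simultaneously for all such $j$. Also $\min_{j\in\mathcal S^*}G_j\ge-\sqrt{2\log(s\log p)}$ w.h.p. So every changed feature is selected.

*Step 2 (a prior).* If $\varrho\to1$, the lower bound follows from the proof of Theorem 3.3, which needs no boundedness when $\psi$ is quadratic. So assume $s\le n$, and let $a^2=(1-\epsilon)L_{p,s}/\varrho$.

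Draw $u$ uniformly on the unit sphere and $v\sim N(0,\ell\mathbf I)$, where $\ell=(1+p^{-1/4})\Lambda/p$. Draw $S$ uniformly, with size $k$ as in the calibration. Set $\theta_j=au\,1\{j\in S\}$. These parameters belong to the class w.h.p., so it suffices to show that the Bayes success probability tends to zero.

Let $u_i=\langle u,\hat u_i\rangle$. Given $Y$, the density of $u$ on the sphere is proportional to
$$\exp\Big(\frac c2\sum_i\mu_iu_i^2\Big),\qquad c=\frac\ell{1+\ell}\asymp\frac\Lambda{\Lambda+p}.$$
Reveal $\mathcal H=(Y,u_1,|u_2|,\dots,|u_n|)$ to the selector. Given $\mathcal H$, the signs of $u_2,\dots,u_n$ are independent and uniform. Orient $\hat u_1$ so that $u_1\ge0$. By Lemma A.3, $b=au_1$ satisfies $b^2=(1-\epsilon+o_p(1))L_{p,s}$, as the calibration requires.

*Step 3 (the hidden part is spread out).* We show that $\Omega:=\sum_{i\ge2}u_i^4=O_p(1/n)$. Fix $i\ge2$ and condition on $Y$ and on all coordinates other than $u_1,u_i$. Then $(u_1,u_i)=\rho(\cos\phi,\sin\phi)$ with $\rho$ fixed. The angle has density proportional to $e^{-K\sin^2\phi}$, where $K=c(\mu_1-\mu_i)\rho^2/2$. Since $\sin\phi\asymp\phi$ on $[0,\pi/2]$, we have $\mathbb E\sin^4\phi\lesssim K^{-2}$. Thus
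$$\mathbb E[u_i^4\mid Y]\lesssim\{c(\mu_1-\mu_i)\}^{-2}.$$
For $2\le i\le n\wedge p$, Lemma A.3 gives, w.h.p.,
$$c(\mu_1-\mu_i)\gtrsim\Lambda^2/(\Lambda+p)\gtrsim\sqrt{n(n\wedge p)}.$$
For $i>p$, we have $\mu_i=0$ and $c\mu_1\asymp\Lambda+n\ge n$. Summing over $i$ proves the claim.

*Step 4 (likelihood ratios).* Let $P_S$ be the law of the $d_j$ given $(\mathcal H,S)$, and put $w=u-u_1\hat u_1$. For $l\notin S$,
$$\frac{dP_{S\cup\{l\}}}{dP_S}=e^{bG_l-b^2/2}\,\mathcal M_l,\qquad G_l=\hat u_1^\top d_l,\qquad\mathcal M_l=\int e^{aw^\top d_l-a^2\|w\|^2/2}\,\nu(dw).$$
Here $\nu$ is the posterior of $w$ given $\mathcal G=(\mathcal H,S,(d_j)_{j\in S})$. Given $\mathcal G$, all the variables $G_l,\mathcal M_l$ with $l\notin S$ are independent, $G_l\sim N(0,1)$, and $\mathbb E[\mathcal M_l\mid\mathcal G]=1$.

Under $\nu$ the signs of the $u_i$ remain independent. Their means $m_i$ satisfy $\mathbb E[m_i^2\mid\mathcal H]\le ka^2u_i^2$ by (10). Consequently,
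$$\begin{aligned}\log\mathbb E[\mathcal M_l^2\mid\mathcal G]&=\sum_{i\ge2}\log\{\cosh(a^2u_i^2)+m_i^2\sinh(a^2u_i^2)\}\\&\le\tfrac12a^4\Omega+a^2\sum_{i\ge2}u_i^2m_i^2=O_p(ka^4/n).\end{aligned}$$
Now $n\varrho^2\gtrsim n\Lambda^2/(\Lambda+n)^2\gtrsim n\wedge p$, and $k\le1+(n\wedge p)/\log^2p$. So $ka^4/n=o(\log p)$, and
$$\mathbb E[\mathcal M_l^2\mid\mathcal G]=p^{o_p(1)}.\tag{11}$$
The same bound holds for $S=\emptyset$.

*Step 5 (conclusion).* Suppose $\vartheta>0$. By (11) and the Paley–Zygmund inequality, $\mathbb P(\mathcal M_l\ge1/2\mid\mathcal G)\ge p^{-o_p(1)}$. Hence each $l\notin S$ independently satisfies both $\mathcal M_l\ge1/2$ and $G_l\ge x\sqrt{2\log p}$ with probability at least $p^{-x^2-o_p(1)}$. W.h.p. some $l$ does so, and its likelihood ratio is at least $p^{2xy-y^2-o_p(1)}>p^\zeta$. Apply (5) given $\mathcal H$.

Suppose $\vartheta=0$, and take $Q=P_\emptyset$. Under $P_{\{l\}}$, we have $bG_l-b^2/2=(y^2+o_p(1))\log p$. For each fixed $\delta>0$, (11) gives $P_{\{l\}}(\mathcal M_l>p^\delta)\le p^{-\delta}\mathbb E_Q\mathcal M_l^2\to0$ in probability. Choose $\delta<\zeta-y^2$ and apply (6) given $\mathcal H$. $\square$

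## A.5 Below the Spectral Transition

**Lemma A.4.** *Suppose $\kappa\le1$, fix $k_0$, and put $h=\sum_{k\le k_0}\kappa^k$. Then $\|H_0\|_F^2=(h+o_p(1))n$ and $U^\top H_0U\succeq(h-o_p(1))\mathbf I$. Moreover, w.h.p.,*
$$\|U^\top H_0U\|\lesssim1,\qquad\|H_0\|\lesssim1+\alpha,\qquad\|H_0U\|^2\lesssim1+\alpha .$$

**Proof of Lemma A.4:** Assume $\alpha\to\alpha_0\in[0,\infty]$. Write $\Xi=\Xi(YY^\top)$, with eigenvalues $\xi_i$.

*Step 1 (operator norms).* The smaller Gram matrices of $Y$ and $Z$ differ by a matrix of rank at most $2r$. W.h.p. its norm is $O(\Lambda+\sqrt{\Lambda(n\wedge p)})=O(\sqrt{np})$. So the $\xi_i$ with $i\le n\wedge p$ are bounded w.h.p., and they have the same limiting empirical law as for pure noise.

If $n>p$, the other $\xi_i$ equal $-\alpha-1/\alpha$, where $\pi_k$ takes the value $(-1/\alpha)^k$. This proves $\|H_0\|\lesssim1+\alpha$, and also the bound on $H_0U$ when $\alpha_0<\infty$.

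When $\alpha_0=\infty$, let $\Pi$ project onto $\mathrm{col}(Y)$. By (8), $\|\Pi U\|^2\le\|R\|^2/\mu_p\lesssim1/\alpha$. Since $H_0$ is bounded on the orthogonal complement, $\|H_0U\|^2\lesssim1+\alpha^2/\alpha$.

*Step 2 (Frobenius norm).* It suffices to show that $n^{-1}\sum_i\pi_k(\xi_i)\pi_l(\xi_i)\to\delta_{kl}$.

If $\alpha_0\in\{0,\infty\}$, the empirical law of the first $n\wedge p$ values tends to $\mathrm{sc}$ (Bai & Yin, 1988). For $\alpha_0=0$, use $\pi_k\to q_k$. For $\alpha_0=\infty$, use $\pi_k/\alpha\to q_{k-1}$ and $\alpha^2/n=1/p$. The first $p$ values then contribute $\delta_{kl}1\{k\ge1\}$ in the limit, and the others contribute $1\{k=l=0\}$.

If $0<\alpha_0<\infty$, the limit is the rescaled Marchenko–Pastur law. For large $\omega$, its Stieltjes transform at $\omega+1/\omega$ is $1/(\omega+\alpha_0)$. So the limiting generating function
$$\varphi_\omega(\xi)=\sum_k\pi_k(\xi)\omega^{-k}=\frac{\omega+\alpha_0}{\omega+1/\omega-\xi}$$
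has integral one. By partial fractions, $\varphi_\omega\varphi_{\omega'}$ has integral $\{1-1/(\omega\omega')\}^{-1}$. Comparing coefficients gives orthonormality.

*Step 3 (signal directions).* Consider the circle $|t|=T\sqrt{np}$, where $T$ is a large constant depending on $\alpha_0$ and $C_0$. On it, $z(t)\ne0$ and $|t+n|\gtrsim|t|+n$. By (9), uniformly on this circle,
$$\sum_kU^\top\pi_k(\Xi)U\Big(\frac{\sqrt{np}}t\Big)^k=(t+n)U^\top(z(t)\mathbf I-YY^\top)^{-1}U=\Big(\mathbf I-\frac{V^\top V}t\Big)^{-1}+o_p(1).$$
The series converges w.h.p. by Step 1. Cauchy's formula gives $U^\top\pi_k(\Xi)U=(V^\top V/\sqrt{np})^k+o_p(1)$. The eigenvalues of $V^\top V/\sqrt{np}$ lie in $[\sqrt\kappa,C_0^2]$, which proves both claims about $U^\top H_0U$. $\square$

**Proof of Theorem 3.5(b):** Put $\ell=\sqrt{\log p}$ and $I=(1+\epsilon)I^*$. Choose $k_0$ so that $h(1-\kappa)=1-\kappa^{k_0+1}$ is close enough to one. By Lemma A.4, w.h.p. and uniformly in $j$,
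$$\theta_j^\top H\theta_j\ge(2+\epsilon)\ell\,\frac{I_j}I,\qquad\|H\theta_j\|^2\le o(1)\frac{I_j}I,\qquad\|H\|=o(1/\ell),\qquad\|U^\top HU\|\lesssim n^{-1/2}.\tag{12}$$
Condition on such a $Y$. Since $\|H\|_F=1$, the standard bound for Gaussian quadratic forms reads
$$\mathbb P\big(|e_j^\top He_j-\mathrm{tr}H|>2\sqrt x+2\|H\|x\big)\le2e^{-x}.\tag{13}$$

*Step 1 (unchanged features).* By (13), an unchanged $j$ passes the first test in (3) with probability $o(1/p)$. Given $d_l$, the ratio $d_l^\top Hd_j/\|Hd_l\|$ is standard normal, so it exceeds $\lambda$ with probability $o(p^{-2})$. Thus there are no false selections w.h.p.

*Step 2 (changed features).* By Gaussian concentration and (12), w.h.p., for all $j,l$,
$$|\theta_l^\top He_j|\le3\ell\|H\theta_l\|,\qquad\|He_l\|\le1+o(1),\qquad e_j^\top He_j-\mathrm{tr}H\ge-3\ell .$$
On this event, every feature with $I_j\ge3I$ passes the first test. Any other changed feature fails that test only if $e_j^\top He_j-\mathrm{tr}H\le-\epsilon\ell/3$. By (13), this has probability at most $p^{-c}$ for some $c>0$.

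Partition the ball $\{\theta\in\mathrm{col}(U):\|\theta\|^2<3I\}$ into $O(1)$ cells of diameter at most $\delta\sqrt I$. For a small constant $\delta$, (12) gives $\theta_l^\top H\theta_j\ge(2+3\epsilon/4)\ell$ whenever changed features $j,l$ share a cell. Cells with at most $3\log p+1$ changed features contain $O(\log p)$ of them in total. All of these pass the first test w.h.p.

Let $j$ be a changed feature in any other cell. Given $d_j$, the variables $e_l^\top Hd_j$ for the other changed features in that cell are independent and symmetric. At least one is nonnegative, except with probability at most $2^{-3\log p}\le p^{-2}$. For that $l$,
$$d_l^\top Hd_j\ge\theta_l^\top H\theta_j+\theta_l^\top He_j\ge(2+3\epsilon/4-o(1))\ell,\qquad\|Hd_l\|\le1+o(1).$$
So $j$ passes the second test. A union bound finishes the upper bound.

*Step 3 (a prior for the lower bound).* Let $a^2=(1-\epsilon)I^*$. Let $u$ and $v$ have independent uniform entries in $\{\pm n^{-1/2}\}$ and $\{\pm\sqrt{\Lambda/p}\}$, respectively. Change one uniformly chosen feature $l$, with $\theta_l=au$.

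Let $Q$ be the law under which all data are pure noise. Then $\mathcal L=dP_{\{l\}}/dQ$ depends only on $(Y,d_l)$, whose signal is $M=(uv^\top,au)$. For $x\in[0,1]$, define
$$\mathcal E(x)=\mathbb E\big\|\mathbb E[M\mid\sqrt xM+\text{standard Gaussian noise}]\big\|_F^2.$$
The mutual information in this channel has derivative one half of the minimum mean-square error (Guo et al., 2005). Equivalently,
$$\mathbb E_{P_{\{l\}}}\log\mathcal L=\frac12\int_0^1\mathcal E(x)\,dx.$$
The gradient of $\log\mathcal L$ is the posterior mean of $M$. By sign symmetry, the conditional law of $\log\mathcal L$ given $M$ does not depend on $M$. The Gaussian Poincaré inequality therefore gives $\mathrm{Var}_{P_{\{l\}}}(\log\mathcal L)\le\mathcal E(1)$.

*Step 4 (percolation).* Multiplying the last column of $M$ by an independent sign preserves the law of $M$. The entries of $M$ are then scaled products of independent signs along the edges of a complete bipartite graph. Its vertices are the $n$ rows, the $p$ columns of $Y$, and one further column $o$. The edges have signal-to-noise ratio $\gamma=x\Lambda/(np)$, except for those at $o$, which have $\gamma_o=xa^2/n$.

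We use Theorem 3.6 and Proposition 3.2 of Abbe & Boix-Adserà (2020, arXiv numbering). For symmetric edge channels, the expected squared posterior mean of a product of two signs is at most the probability that their vertices are connected in a bond percolation. Each edge is open independently, with probability equal to the same quantity computed from that edge alone. By (10), these probabilities are at most $\gamma$ or $\gamma_o$.

Put $\chi=(1-np\gamma^2)^{-1}=(1-x^2\kappa)^{-1}$. Summing over self-avoiding paths bounds the connection probabilities as follows:

- a row to $o$: at most $\gamma_o\chi$;
- a row to a column of $Y$, avoiding $o$: at most $\gamma\chi$;
- a row to a column of $Y$, through $o$: at most $n\gamma\gamma_o^2\chi^2$.

Using $\Lambda\gamma=x\kappa$, we obtain
$$\mathcal E(x)\le a^2\gamma_o\chi+\Lambda(\gamma\chi+n\gamma\gamma_o^2\chi^2)=\frac{xa^4}{n(1-x^2\kappa)^2}+\frac{x\kappa}{1-x^2\kappa}.$$
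Hence
$$\mathbb E_{P_{\{l\}}}\log\mathcal L\le\frac{a^4}{4n(1-\kappa)}+O(1)=(1-\epsilon)^2\log p+O(1),\qquad\mathrm{Var}_{P_{\{l\}}}(\log\mathcal L)=O(\log p).$$
By Chebyshev's inequality, $P_{\{l\}}(\mathcal L>p^{1-\epsilon})\to0$. Inequality (6) with $\tau=p^{1-\epsilon}$ shows that the success probability of every selector tends to zero. $\square$
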